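# The Price of an Unknown Radius in Wasserstein-Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-optimal estimators for least-squares regression under 2-Wasserstein perturbations take the perturbation radius as an input. We determine the cost of not knowing it. Suppose the radius lies in an interval whose endpoints have ratio $H$, and compare one estimator with the local minimax regret at every radius in that interval. If the estimator returns a linear predictor, the best possible overhead is $(1+o(1))H/4$. If it may return any predictor, the overhead at Gaussian reference laws falls to $(4+o(1))\log H$, and this is optimal. Nonlinear prediction is therefore exponentially better here, even when every law involved is Gaussian. When $n$ test inputs are processed together, the optimal overhead is of order $1+\log(H)/n$, so about $\log H$ unlabeled points replace knowledge of the radius. We also find the optimal order under heavier tails. All bounds are dimension-free. The nonlinear upper bounds come from one procedure, which chooses the strength of spectral-norm regularization after seeing the test input.

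## 1 Introduction

A learner who expects distribution shift or corrupted data must decide how much to guard against. Nietert and Kuhn (2026) study this problem for multivariate least squares when the Wasserstein distance between source and target is at most a known $\varepsilon$. They identify a condition number $\kappa$ for which the minimax regret is of order $\kappa\varepsilon^2$. Minimax regret optimization (MRO) and spectral-norm regularization (SNR) attain this rate, while distributionally robust optimization (DRO) does not. All three methods require $\varepsilon$, and their experiments show that the ranking changes when the supplied value is wrong. Since the source law does not reveal $\varepsilon$, we ask:

> *Can a single predictor be regret-optimal at every radius, and should that predictor be linear?*

We keep their model. Let $Z=(X,Y)\in\mathbb R^p\times\mathbb R^m$ and $d=p+m$. Let $\mathcal P_2$ denote the laws of $Z$ with finite second moment. The regret of $A\in\mathbb R^{m\times p}$ at $Q\in\mathcal P_2$ is
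$$R(A,Q)=\mathbb E_Q\|AX-Y\|^2-\min_{A'}\mathbb E_Q\|A'X-Y\|^2 .$$
Write $\mathcal B_\varepsilon(P)$ for the closed $\mathsf W_2$-ball of radius $\varepsilon$ around a reference law $P$. The *local minimax regret* is
$$R^\star_\varepsilon(P)=\inf_A\sup_{Q\in\mathcal B_\varepsilon(P)}R(A,Q).$$

**Predictors.** A *batch predictor* is a measurable map $f:(\mathbb R^p)^n\to(\mathbb R^m)^n$. For i.i.d. pairs $(X_i,Y_i)\sim Q$, its regret is
$$R(f,Q)=\mathbb E\,\frac1n\sum_{i=1}^n\|f_i(X_1,\dots,X_n)-Y_i\|^2-\min_{A}\mathbb E_Q\|AX-Y\|^2 .$$
The case $n=1$ is an ordinary nonlinear predictor with no side information. An estimator $\hat f$ maps a source law to a predictor. Its robust regret lets $P$ be either the source or the target:
$$R_\varepsilon(\hat f,P)=\sup_{Q\in\mathcal B_\varepsilon(P)}\max\bigl\{R(\hat f[P],Q),\,R(\hat f[Q],P)\bigr\}.$$

**The price of an unknown radius.** Fix $0<\varepsilon_-\le\varepsilon_+$ and set
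$$H=\frac{\varepsilon_+}{\varepsilon_-},\qquad h=\frac{4\log H}{n}.$$
For a class $\mathcal G$ of reference laws, define
$$\Gamma_n(\mathcal G)=\inf_{\hat f}\ \sup_{P\in\mathcal G}\ \sup_{\varepsilon\in[\varepsilon_-,\varepsilon_+]}\frac{R_\varepsilon(\hat f,P)}{R^\star_\varepsilon(P)} .$$
We call the double supremum the *overhead* of $\hat f$. Define $\Gamma_{\rm lin}(\mathcal G)$ in the same way, over estimators that map the source law to a matrix. These include least squares, DRO, MRO and SNR under every source-dependent tuning rule. Only $P$ must lie in $\mathcal G$. The perturbed law is unrestricted.

**Main results.** Table 1 gives the price. Every entry has matching upper and lower bounds for all $p,m\ge1$.

| Predictor | Reference laws | Price | Result |
|---|---|---|---|
| Linear | Gaussian, or arbitrary | $H/4+O(\sqrt H)$ | Theorem 2.3 |
| Batch of size $n$ | Gaussian | $\asymp1+h$, and $(1+o(1))h$ as $h\to\infty$ | Theorem 3.2 |
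| Batch of size $n$ | Light tails | $\asymp1+h$ | Theorem 4.1 |
| Batch of size $n$ | $2r$ moments, $r>1$ | $\asymp1+(H^2/n^{r-1})^{1/(r+1)}$ | Theorem 4.1 |
| Batch of size $n$ | Arbitrary | $\asymp H$ | Theorem 4.1 |

*Table 1: The price of an unknown radius. The tail classes are defined in Section 1.2.*

A scalar example explains the gap. Let the source be $(X,Y)=(aW,W)$, with $W$ standard normal and $a$ small. A tiny radius forces the learner to use the steep slope $1/a$, while a large radius makes that slope dangerous. A linear predictor must compromise. A nonlinear predictor can use the slope for $|x|\le aL$ and abandon it elsewhere. The discarded mass, about $e^{-L^2/2}$, must be of order $H^{-2}$. The worst prediction then costs $L^2\approx4\log H$.

The main difficulty is to do this in high dimension. Regression residuals are orthogonal to linear functions of the features, but an adversary can correlate them with a nonlinear prediction. Bounding this correlation by Cauchy–Schwarz introduces the total residual variance, the same quantity that makes DRO suboptimal. We instead show that $R^\star_\varepsilon(P)$ controls the residual in every direction in which our predictor can move.

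### 1.1 Related Work

The model, the benchmark and SNR are due to Nietert and Kuhn (2026). Minimax regret over a given ambiguity set is also studied by Agarwal and Zhang (2022) and Fiechtner and Blanchet (2025). Sometimes the radius is irrelevant. Fiechtner and Blanchet show this for quadratic models that exclude random-design regression, and Chao and Dobriban (2023) show it for regression with response-only perturbations. Kurtz and Van Parys (2026) give a general framework for competing with an oracle's worst-case cost at all radii. Our price is a relative guarantee of that kind, applied to regret.

Our selection rule is a version of the method of Lepski (1990). The Gaussian lower bounds use a change of measure in the manner of Lepski and of Brown and Low (1996). Jain et al. (2022) use a similar rule to remove knowledge of the corruption level from robust estimators at constant cost. They also show that this can fail when two parameters are unknown. Their reduction needs a known error metric, whereas ours depends on the unseen target.

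Comparing fitted models on unlabeled inputs appears in Schuurmans (1997), and Eyre et al. (2024) use test features to correct least squares under covariate shift. Nonlinear predictors are known to help in distribution-free regression (Forster and Warmuth, 2002; Vaškevičius and Zhivotovskiy, 2023). In contrast, affine predictors minimize worst-case risk over Wasserstein balls with Gaussian centers (Shafieezadeh-Abadeh et al., 2018; Nguyen et al., 2023). We know of no earlier analysis of the price defined above.

### 1.2 Preliminaries

**Notation.** The symbols $C,\lesssim,\asymp$ involve absolute constants unless stated otherwise. For batches, write $\langle u,v\rangle_n=n^{-1}\sum_i\langle u_i,v_i\rangle$ and $|u|_n^2=\langle u,u\rangle_n$. Let $\Sigma_Q=\mathbb E_Q[ZZ^\top]$, with blocks $\Sigma^Q_X,\Sigma^Q_{YX},\Sigma^Q_Y$. Set $A_Q=\Sigma^Q_{YX}(\Sigma^Q_X)^\dagger$ and $\|D\|_Q^2=\mathbb E_Q\|DX\|^2$. The normal equations give
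$$R(A,Q)=\|A-A_Q\|_Q^2,\qquad |\mathbb E_Q\langle DX,Y-AX\rangle|\le\sqrt{R(A,Q)}\,\|D\|_Q .\tag{1}$$
We also have
$$\lambda_{\min}(\Sigma_X^Q)^{1/2}\|D\|_{\rm op}\le\|D\|_Q\le\|D\|_{Q'}+\mathsf W_2(Q,Q')\|D\|_{\rm op},\tag{2}$$
where the second inequality uses an optimal coupling. For a source $P_{\rm s}$ and target $P_{\rm t}$, we abbreviate these seminorms to $\|\cdot\|_{\rm s}$ and $\|\cdot\|_{\rm t}$.

We use two facts from Nietert and Kuhn (2026). First, the infimum defining $R^\star_\varepsilon(P)$ is attained (their Appendix D.1). Second, suppose $\Sigma_X^P\succ0$, and let $\Sigma_E^P$ be the second moment of $Y-A_PX$. Their condition number
$$\kappa_P=1+\lambda_{\max}\bigl(A_PA_P^\top+\Sigma_E^P/\lambda_{\min}(\Sigma_X^P)\bigr)$$
then satisfies $R(A_P,Q)\le4\kappa_P\mathsf W_2(P,Q)^2$ for all $Q$ (their Theorem 2.2 and Lemma 3.1). Hence $R^\star_\varepsilon(P)\le4\kappa_P\varepsilon^2$.

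**Tail classes.** For a quadratic form $q(z)=z^\top Mz$ with $M$ symmetric, define its scale
$$\nu_P(q)=\max\bigl\{|\mathbb E_Pq(Z)|,\ \|\Sigma_P^{1/2}M\Sigma_P^{1/2}\|_{\rm F}\bigr\}.$$
If $\nu_P(q)=0$, then $q(Z)=0$ almost surely, and we read $0/0$ as $0$. If $M\succeq0$, then $\nu_P(q)=\mathbb E_Pq(Z)$. We consider $\mathcal P_2$ and three subclasses:

- $\mathcal N$ consists of all centered Gaussian laws, possibly singular.
- $\mathcal E(K)$, for $K\ge3$, requires $\mathbb E_P\exp\bigl(|q(Z)|/(K\nu_P(q))\bigr)\le2$ for all $q$.
- $\mathcal M_r(K)$, for $r>1$ and $K\ge2$, requires $\|q(Z)\|_{L^r(P)}\le K\nu_P(q)$ for all $q$.

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), $\mathcal E(K)$ contains linear images of vectors with independent standardized sub-Gaussian entries. The required $K$ depends only on the sub-Gaussian constant.

## 2 Linear Predictors and the Regularization Path

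We first record what the benchmark controls. Given $P\in\mathcal P_2$ and $\varepsilon>0$, let $A_\star$ attain $R^\star_\varepsilon(P)$. For $(X,Y)\sim P$, set
$$\omega=\sqrt{R_\varepsilon^\star(P)},\qquad\alpha=\omega/\varepsilon,\qquad V=Y-A_\star X .$$
This notation is used throughout.

**Lemma 2.1 (Coefficient and residual control).** *We have $1+\|A_\star\|_{\rm op}^2\le\alpha^2$. Moreover, for every $D\in\mathbb R^{m\times p}$,*
$$\|D^\top V\|_{L^2}\le2\alpha\bigl(\|D\|_P+\varepsilon\|D\|_{\rm op}\bigr).$$

Nietert and Kuhn obtain the first bound from their convex reformulation, within the proof of their Theorem 5.2. Appendix A.1 proves both bounds directly by comparing opposite perturbations.

Next, fix a source $P_{\rm s}$ and let $A_0=A_{P_{\rm s}}$. For $\rho>0$, define
$$b(\rho)=\min_A\max\bigl\{\|A-A_0\|_{\rm s},\ \rho\|A\|_{\rm op}\bigr\}.$$
Let $A(\rho)$ minimize $\|A-A_0\|_{\rm s}$ subject to $\|A\|_{\rm op}\le b(\rho)/\rho$. Then $\|A(\rho)-A_0\|_{\rm s}\le b(\rho)$. This is a constrained form of SNR, and $b$ is a form of Peetre's $K$-functional.

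**Lemma 2.2 (Path properties).** *The function $b(\rho)$ is nondecreasing and $b(\rho)/\rho$ is nonincreasing. If $\rho\le\rho'$, then $\|A(\rho)-A(\rho')\|_{\rm s}\le b(\rho')$. If $P_{\rm s}\in\mathcal B_\varepsilon(P)$, then $b(\rho)\le\alpha\max\{\varepsilon,\rho\}$.*

*Proof.* Monotonicity holds for each fixed $A$ and passes to the minimum. Hence $A(\rho')$ is feasible for the convex problem defining $A(\rho)$. First-order optimality in that problem gives
$$\|A(\rho')-A(\rho)\|_{\rm s}^2\le\|A(\rho')-A_0\|_{\rm s}^2-\|A(\rho)-A_0\|_{\rm s}^2\le b(\rho')^2 .$$
For the last claim, substitute $A_\star$, which satisfies $\|A_\star-A_0\|_{\rm s}\le\omega$ and $\|A_\star\|_{\rm op}\le\alpha$. ∎

A suitable point on this path is asymptotically optimal among all linear predictors.

**Theorem 2.3 (Price for linear predictors).** *For each $\mathcal G\in\{\mathcal N,\mathcal E(K),\mathcal M_r(K),\mathcal P_2\}$,*
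$$\tfrac12\sqrt H-\tfrac14\le\sqrt{\Gamma_{\rm lin}(\mathcal G)}\le\tfrac12\sqrt H+5 .$$

We prove the upper bound here. The lower bound is in Appendix A.3.

*Proof of the upper bound.* Write $b_\pm=b(\varepsilon_\pm)$ and $c=1+\sqrt H/2$. We first find a source-dependent $\rho$ such that
$$b(\rho)\le c\,b_-,\qquad b(\rho)/\rho\le c\,b_+/\varepsilon_+ .\tag{3}$$
If $b_-=0$, then $b\equiv0$ and any $\rho$ works. Otherwise, set $y=b_+/b_-$, $\rho=\varepsilon_+/y$ and $w=y^2/(y^2+H)$. For $A=wA(\varepsilon_-)+(1-w)A(\varepsilon_+)$, the triangle inequality bounds both $\|A-A_0\|_{\rm s}$ and $\rho\|A\|_{\rm op}$ by
$$b_-\Bigl(1+\frac{Hy}{y^2+H}\Bigr)\le c\,b_- .$$
Since $b_-/\rho=b_+/\varepsilon_+$, this proves (3).

The estimator returns $A(\rho)$. Let $(P_{\rm s},P_{\rm t})$ be $(P,Q)$ or $(Q,P)$, where $Q\in\mathcal B_\varepsilon(P)$ and $\varepsilon\in[\varepsilon_-,\varepsilon_+]$. By (1), (2) and Lemma 2.1,
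$$\sqrt{R(A(\rho),P_{\rm t})}\le\omega+\|A(\rho)-A_\star\|_{\rm s}+\varepsilon\|A(\rho)-A_\star\|_{\rm op}\le3\omega+b(\rho)+\frac{\varepsilon b(\rho)}\rho .$$
By (3) and monotonicity, each of the last two terms is at most $c\,b(\varepsilon)$. The first of them is at most $b(\varepsilon)$ if $\rho\le\varepsilon$, and the second is if $\rho\ge\varepsilon$. Since $b(\varepsilon)\le\omega$, the total is at most $(4+c)\omega$. ∎

## 3 Test-Time Radius Selection

Our nonlinear predictor retains a dyadic grid of points on the path. By Lemma 2.2, the root-mean-square discrepancy between two of them on source inputs is at most $b$ at the larger radius. A much larger discrepancy on the test input is evidence of a perturbation. We use the least regularized model that shows no such discrepancy.

**Algorithm 1: Test-time SNR.** The inputs are $\Sigma_{P_{\rm s}}$, radii $0<\rho_{\rm lo}\le\rho_{\rm hi}$, and a threshold $\theta>0$.

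1. Set $\rho_1=\max\{\rho_{\rm lo},\lambda_{\min}(\Sigma_X^{P_{\rm s}})^{1/2}\}$ and $\rho_k=2^{k-1}\rho_1$. Let $J\ge0$ be the number of indices $k\ge1$ with $\rho_k\le\rho_{\rm hi}$.
2. Set $A_0=A_{P_{\rm s}}$ and $b_0=0$. For $1\le k\le J$, compute $A_k=A(\rho_k)$ and $b_k=b(\rho_k)$.
3. Given a batch $x$, let $\hat k$ be the smallest $k\in\{0,\dots,J\}$ such that
$$|(A_k-A_l)x|_n\le\theta b_l\quad\text{for all }k<l\le J .$$
4. Predict $A_{\hat k}x_1,\dots,A_{\hat k}x_n$.

Training solves $O(J)$ convex programs, and $J\le1+\log_2(\rho_{\rm hi}/\rho_{\rm lo})$.

One inequality yields our upper bounds for every tail class. For i.i.d. $Z_1,\dots,Z_n\sim P$, define
$$\xi(q)=\Bigl(\frac{|n^{-1}\sum_iq(Z_i)|}{\nu_P(q)}\Bigr)^{1/2},\qquad T(u)=\sup_q\mathbb E\bigl[\xi(q)^2\mathbf 1\{\xi(q)>u\}\bigr].$$
Also set $S=(3+\log_2(\rho_{\rm hi}/\rho_{\rm lo}))^2$ and $\varphi^2=\inf_{u\ge1}\{u^2+S\,T(u)\}$.

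**Proposition 3.1 (Oracle inequality).** *Let $P\in\mathcal P_2$, $\varepsilon\ge\rho_{\rm lo}$, $P_{\rm s},P_{\rm t}\in\mathcal B_\varepsilon(P)$ and $0<g<\theta$. Set $\tau=(\operatorname{tr}\Sigma_Y^{P_{\rm s}})^{1/2}$ and $\gamma=\max\{1,\min\{\varepsilon,\tau\}/\rho_{\rm hi}\}$. The predictor $f$ of Algorithm 1 satisfies*
$$R(f,P_{\rm t})\le(\theta+C\Lambda)^2R^\star_\varepsilon(P),\qquad\Lambda=\gamma+\frac{\theta\varphi}{g}+\frac{\rho_{\rm hi}}{\varepsilon}\sqrt{T(\theta-g)} .$$

The proof, in Appendix B.1, compares $\hat k$ with the index that knowledge of $\varepsilon$ would suggest. If $\hat k$ is too small, the test in Step 3 bounds the error. If it is too large, then outside a tail event the perturbation size controls $\rho_{\hat k}$. Lemma 2.1 handles the correlation with the residual in both cases. The coefficient of $\theta$ is exactly one, which gives the sharp constant below.

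**Theorem 3.2 (Price at Gaussian laws).** *For all $n,p,m,H\ge1$,*
$$\max\{1,\sqrt h-C\}\le\sqrt{\Gamma_n(\mathcal N)}\le\sqrt h+C(1+h)^{1/3}.$$
*Algorithm 1 attains the upper bound with $\rho_{\rm lo}=\varepsilon_-$, $\rho_{\rm hi}=\varepsilon_+$ and $\theta=\sqrt h+2+(1+h)^{1/3}$.*

The proof is in Appendix B.2. In particular, at any fixed batch size, no estimator is within a constant factor of $R^\star_\varepsilon(P)$ for all $P$ and all radii.

The separation persists for the benchmark $\kappa_P\varepsilon^2$, and it does not require non-Gaussian perturbations.

**Proposition 3.3 (Condition number benchmark).** *Restrict all sources and targets to centered Gaussian laws with $\Sigma_X\succ0$, and replace $R^\star_\varepsilon(P)$ by $\kappa_P\varepsilon^2$ in the definition of the price. The price is still $\asymp H$ for linear predictors and $\asymp1+h$ for batch predictors.*

We prove this in Appendix B.3. The cost arises because both $\kappa_P$ and $\varepsilon$ are unknown. Given a bound $\kappa\ge\kappa_P$, least squares constrained to $\|A\|_{\rm op}\le\sqrt\kappa$ has regret $O(\kappa\varepsilon^2)$ at every radius, by (2) and comparison with $A_P$.

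## 4 Beyond Gaussian Tails

Heavier tails make legitimate inputs harder to distinguish from perturbed ones. The next result gives the resulting loss.

**Theorem 4.1 (Price under tail conditions).** *For all $n,p,m,H\ge1$,*
$$\Gamma_n(\mathcal E(K))\asymp1+\frac{\log H}n,\qquad\Gamma_n(\mathcal M_r(K))\asymp1+\Bigl(\frac{H^2}{n^{r-1}}\Bigr)^{\frac1{r+1}},\qquad\Gamma_n(\mathcal P_2)\asymp H .$$
*The constants depend only on the class parameters $K$ and $r$.*

The proof is in Appendix C. With fourth moments ($r=2$), an ordinary nonlinear predictor pays $H^{2/3}$, and constant overhead requires a batch of order $H^2$. Without tail assumptions, no finite batch improves the linear rate.

## 5 Finite-Sample Statistics

Sampling error supplies a natural smallest radius, and the response scale supplies a largest one. We can therefore dispense with the interval $[\varepsilon_-,\varepsilon_+]$.

Let $P_N$ be the empirical law of $N$ i.i.d. draws from $P$. We cover both sampling models of Nietert and Kuhn (2026) at once. The learner observes any $\tilde P\in\mathcal B_\varepsilon(P_N)$, and the target is any $P_{\rm t}\in\mathcal B_\varepsilon(P)$.

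Set $\tau=(\operatorname{tr}\Sigma_Y^{\tilde P})^{1/2}$. If $\tau=0$, predict zero. Otherwise, run Algorithm 1 on $\Sigma_{\tilde P}$ with $\rho_{\rm hi}=\tau$ and $\rho_{\rm lo}=\tau/(2\sqrt N)$, using the threshold of Theorem 3.2 for $H=2\sqrt N$.

**Corollary 5.1 (A tuning-free guarantee).** *Let $P\in\mathcal N$, $\varepsilon>0$ and $\beta\in(0,1)$. Set $\varepsilon_N=\varepsilon+\sqrt{(d+1)\operatorname{tr}(\Sigma_P)/(N\beta)}$. With probability at least $1-\beta$, this predictor satisfies*
$$R(f,P_{\rm t})\lesssim\Bigl(1+\frac{\log N}n\Bigr)R^\star_{\varepsilon_N}(P).$$

*Proof.* Let $\mathsf B$ denote the Bures distance. Proposition 5.1 of Nietert and Kuhn gives $\mathbb E\,\mathsf B(\Sigma_P,\Sigma_{P_N})^2\le(d+1)\operatorname{tr}(\Sigma_P)/N$. Their Lemma 1.2 states that the second moments of laws in a $\mathsf W_2$-ball form the Bures ball of the same radius. By Markov's inequality, with probability at least $1-\beta$, the matrix $\Sigma_{\tilde P}$ is the second moment of some $P_{\rm s}\in\mathcal B_{\varepsilon_N}(P)$.

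On this event, $\tau\le\sqrt{\operatorname{tr}\Sigma_P}+\varepsilon_N\le2\sqrt N\varepsilon_N$, so $\rho_{\rm lo}\le\varepsilon_N$. If $\tau>0$, apply Proposition 3.1 at radius $\varepsilon_N$, where $\gamma=1$, and use the estimates in Appendix B.2. If $\tau=0$, the regret is at most $\mathbb E_{P_{\rm t}}\|Y\|^2\le4\varepsilon_N^2\le4R^\star_{\varepsilon_N}(P)$, by Lemma 2.1. ∎

## 6 Concluding Remarks

An unknown radius costs every linear predictor a factor proportional to the range of possible radii. Under light tails, choosing the regularization at test time reduces this factor to a logarithm, and a logarithmic batch size reduces it to a constant. Two questions remain. Theorem 3.2 does not identify the second-order term of the price. Our tail conditions also concern quadratic forms, and we do not know whether conditions on linear forms alone give the same dimension-free rates.

## References

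- Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.
- Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
- Eyre, B., Creager, E., Madras, D., Papyan, V. and Zemel, R. (2024). Out of the ordinary: Spectrally adapting regression for covariate shift. arXiv:2312.17463.
- Fiechtner, L.-B. and Blanchet, J. (2025). Wasserstein distributionally robust regret optimization. arXiv:2504.10796.
- Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64.
- Jain, A., Orlitsky, A. and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.
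- Kurtz, J. and Van Parys, B. P. G. (2026). Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
- Nguyen, V. A., Shafieezadeh-Abadeh, S., Kuhn, D. and Mohajerin Esfahani, P. (2023). Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. *Mathematics of Operations Research* 48.
- Nietert, S. and Kuhn, D. (2026). Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109.
- Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8.
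- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.
- Schuurmans, D. (1997). A new metric-based approach to model selection. *AAAI*.
- Shafieezadeh-Abadeh, S., Nguyen, V. A., Kuhn, D. and Mohajerin Esfahani, P. (2018). Wasserstein distributionally robust Kalman filtering. *NeurIPS*.
- Vaškevičius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29.

## Appendix A. Remaining Proofs for Section 2

### A.1 Coefficient and Residual Control (Proof of Lemma 2.1)

**Coefficient bound.** Write $e_1^\top X=cU$, where $c\ge0$ and $\mathbb EU^2=1$. If $c=0$, take $U=1$. Let $M=(-A_\star\ \ I_m)$, so that $MZ=V$. Choose a unit vector $u\in\mathbb R^d$ with $c\pm\varepsilon u_1\ne0$.

The laws of $Z\pm\varepsilon Uu$ lie in $\mathcal B_\varepsilon(P)$. Under each, $U$ is a linear function of the features. We may therefore choose $D$ in (1) to map those features to $Uw$, for any unit $w\in\mathbb R^m$. This gives
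$$\|M\,\mathbb E[UZ]\pm\varepsilon Mu\|\le\omega .$$
Hence $\|Mu\|\le\alpha$. The admissible $u$ are dense in the sphere, so $1+\|A_\star\|_{\rm op}^2=\|M\|_{\rm op}^2\le\alpha^2$.

**Residual bound.** Let $\Delta$ be any $\mathbb R^p$-valued random vector with $\|\Delta\|_{L^2}\le\varepsilon$. Applying (1) to the laws of $(X\pm\Delta,Y)$ gives
$$|\mathbb E\langle D(X\pm\Delta),V\mp A_\star\Delta\rangle|\le\omega(\|D\|_P+\varepsilon\|D\|_{\rm op}).$$
Half the difference of these two expectations is $\mathbb E\langle D\Delta,V\rangle-\mathbb E\langle DX,A_\star\Delta\rangle$. The last term has absolute value at most $\omega\|D\|_P$. Therefore
$$\mathbb E\langle\Delta,D^\top V\rangle\le2\omega(\|D\|_P+\varepsilon\|D\|_{\rm op}).$$
Maximizing over $\Delta$ proves the claim. ∎

### A.2 A Family of Hard Instances

For a scalar variable $W$ with $\mathbb EW^2=1$, and for $a>0$ and $\sigma\ge0$, let $P_W(a,\sigma)$ be the law of $(aWe_1,\sigma We_1)$. Regret is at most risk. Considering the matrices $(\sigma/a)e_1e_1^\top$ and $0$ therefore gives
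$$R^\star_\varepsilon(P_W(a,\sigma))\le\min\bigl\{\varepsilon^2(1+\sigma^2/a^2),\ (\sigma+\varepsilon)^2\bigr\}.\tag{4}$$
Under this law, $|q(Z)|=\nu_P(q)W^2$ for every $q$. For standard normal $W$, the law lies in $\mathcal N$ and in $\mathcal E(3)$, since $\mathbb Ee^{W^2/3}=\sqrt3$. It lies in $\mathcal M_r(2)$ whenever $\mathbb E|W|^{2r}\le2$, for example when $W=1$. Each of our four classes thus contains a whole family $\{P_W(a,\sigma)\}_{a,\sigma}$.

It follows that every price is at least one. Take the source $P_W(1,0)$ and the two targets given by $(We_1,\pm\varepsilon We_1)$. The targets have the same features and zero optimal risk. The average of their regrets is $\mathbb E|f|_n^2+\varepsilon^2$, while the benchmark is at most $\varepsilon^2$.

### A.3 Linear Lower Bound (Remaining Proof for Theorem 2.3)

Suppose a matrix-valued estimator has overhead $\Gamma$. Give it the source $P_W(a,\sigma)$ with $a=\sqrt{\varepsilon_-\varepsilon_+}$ and $\sigma>0$. Write the $(1,1)$ entry of its output as $c\sigma/a$.

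At radius $\varepsilon_-$, take the target equal to the source. At radius $\varepsilon_+$, take the target $P_W(a+\varepsilon_+,\sigma)$. By (4),
$$|1-c|\le\sqrt\Gamma\,(H^{-1/2}+\varepsilon_-/\sigma),\qquad|c(1+\sqrt H)-1|\le\sqrt\Gamma\,(1+\varepsilon_+/\sigma).$$
Now use the identity $\sqrt H=(1+\sqrt H)(1-c)+c(1+\sqrt H)-1$ and let $\sigma\to\infty$. We obtain $\sqrt H\le\sqrt\Gamma(2+H^{-1/2})$. Hence $\sqrt\Gamma\ge H/(2\sqrt H+1)\ge\sqrt H/2-1/4$. ∎

## Appendix B. Remaining Proofs for Section 3

### B.1 Oracle Inequality (Proof of Proposition 3.1)

Draw $n$ i.i.d. pairs $(Z_i,Z_i')$ from an optimal coupling of $P$ and $P_{\rm t}$. Let $\Delta=Z'-Z$ and $\delta=|\Delta|_n$, so that $\mathbb E\delta^2\le\varepsilon^2$. Matrices act on batches entry by entry, and $V=Y-A_\star X$ always refers to the unperturbed batch. Let $\lambda=\lambda_{\min}(\Sigma_X^{P_{\rm s}})$.

**Step 1: The scale of residual correlations.** Set $\sigma_V^2=\|\mathbb E_P[VV^\top]\|_{\rm op}$. Let $u$ be a top unit eigenvector of $\mathbb E_P[VV^\top]$ and $w$ a bottom unit eigenvector of $\Sigma_X^{P_{\rm s}}$. Lemma 2.1 with $D=uw^\top$, together with (2), gives
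$$\sigma_V\le2\alpha(\sqrt\lambda+2\varepsilon)\le6\alpha\max\{\rho_1,\varepsilon\}.$$
Consider the quadratic form $q_D(Z)=\langle DX,V\rangle$. By (1), $|\mathbb Eq_D|\le\omega\|D\|_P$. The Frobenius term in $\nu_P(q_D)$ is at most $\sigma_V\|D\|_P$, because $\|B_1^\top B_2\|_{\rm F}\le\|B_1\|_{\rm F}\|B_2\|_{\rm op}$ and symmetrization does not increase this norm. Thus
$$\nu_P(q_D)\le6\alpha\max\{\rho_1,\varepsilon\}\|D\|_P .\tag{5}$$

**Step 2: The oracle index.** Let $j$ be the largest $k\in\{1,\dots,J\}$ with $\rho_k\le\varepsilon$, or $j=0$ if there is none. Lemma 2.2 gives $b_j\le\omega$. We claim that
$$\|A_j\|_{\rm op}\le2\alpha\ \text{ if }j<J,\qquad\|A_j\|_{\rm op}\le2\gamma\alpha\ \text{ if }j=J .\tag{6}$$
There are four cases.

- If $1\le j<J$, then $\rho_j>\varepsilon/2$, so $\|A_j\|_{\rm op}\le b_j/\rho_j\le2\alpha$.
- If $0=j<J$, then $\rho_1>\varepsilon\ge\rho_{\rm lo}$, so $\rho_1=\sqrt\lambda$. By (2), $\|A_0-A_\star\|_{\rm op}\le\omega/\sqrt\lambda\le\alpha$.
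- If $1\le j=J$, then $\rho_J>\rho_{\rm hi}/2$. Also $b_J\le\|A_0\|_{\rm s}\le\tau$ and $\alpha\ge1$, so $b_J\le\alpha\min\{\varepsilon,\tau\}$.
- If $j=J=0$, then $\sqrt\lambda>\rho_{\rm hi}$. By (2), $\|A_0\|_{\rm op}\le\min\{\alpha+\omega/\rho_{\rm hi},\ \tau/\rho_{\rm hi}\}$.

Each case gives (6). Since $\mathsf W_2(P_{\rm s},P_{\rm t})\le2\varepsilon$, it follows that
$$\|A_j-A_\star\|_{\rm t}\le2\omega+2\varepsilon\cdot3\gamma\alpha\le8\gamma\omega .$$
Hence $\sqrt{R(A_j,P_{\rm t})}\le9\gamma\omega$. Moreover, $Y'-A_jX'=V+U$, where
$$U=\Delta_Y-A_\star\Delta_X+(A_\star-A_j)X'.$$
Lemma 2.1 gives $\|U\|_{L^2}\le9\gamma\omega$.

Put $D_k=A_k-A_j$, $\zeta=|D_{\hat k}X'|_n$ and $\chi=|\langle D_{\hat k}X',V\rangle_n|$. Expanding the loss around $A_j$ and applying Cauchy–Schwarz to the term involving $U$ yields
$$R(f,P_{\rm t})\le(\|\zeta\|_{L^2}+9\gamma\omega)^2+2\,\mathbb E\chi .\tag{7}$$
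Both $\zeta$ and $\chi$ vanish when $\hat k=j$.

In the next two steps, we attach a deterministic list of quadratic forms to each $k\ne j$. Let $\xi_k$ be the maximum of $\xi(q)$ over that list, and let $\xi=\max_{k\ne j}\xi_k$, with $\xi=0$ if $J=0$. The lists have three forms for $k<j$ and $J-k+4$ forms for $k>j$. Their total size is at most $J(J+3)\le S$. Therefore $\mathbb E\xi^2\le u^2+S\,T(u)$ for every $u\ge1$, and so $\mathbb E\xi^2\le\varphi^2$.

**Step 3: Too little regularization.** Fix $k<j$. Then $\rho_1\le\varepsilon$ and $\|D_k\|_{\rm s}\le b_j\le\omega$. The operator norm of $D_k$ may be large, so we split its singular value decomposition $D_k=\sum_id_iu_iw_i^\top$. Define
$$\Pi=\sum_{d_i>\alpha}u_iu_i^\top,\qquad B=(I-\Pi)D_k,\qquad B'=\alpha\sum_{d_i>\alpha}u_iw_i^\top .$$
Both $B$ and $B'$ are obtained from $D_k$ by left multiplication with a contraction. Both have operator norm at most $\alpha$. Thus $\|B\|_P,\|B'\|_P\le2\omega$ by (2). Since $\|B'^\top V\|=\alpha\|\Pi V\|$, Lemma 2.1 and (5) give
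$$\|\Pi V\|_{L^2}\le6\omega,\qquad\|B^\top V\|_{L^2}\le6\alpha\omega,\qquad\nu_P(q_B)\le12\omega^2 .$$
Attach to $k$ the forms $\|\Pi V\|^2$, $\|B^\top V\|^2$ and $q_B$.

On $\{\hat k=k\}$, the test with $l=j$ gives $\zeta\le\theta\omega$. We also have
$$\langle D_kX',V\rangle_n=\langle D_kX',\Pi V\rangle_n+\langle BX,V\rangle_n+\langle\Delta_X,B^\top V\rangle_n .$$
On this event, therefore, $\chi\le6\theta\omega^2\xi+12\omega^2\xi^2+6\alpha\omega\xi\delta$. Since $1\le\varphi\le\Lambda$, we conclude that
$$\|\zeta\mathbf 1\{\hat k<j\}\|_{L^2}\le\theta\omega,\qquad\mathbb E[\chi\mathbf 1\{\hat k<j\}]\le(6\theta\Lambda+18\Lambda^2)\omega^2 .\tag{8}$$

**Step 4: Too much regularization.** Fix $k>j$. Then $\rho_k>\varepsilon$, so $b_k\le\alpha\rho_k$ and $\|A_k\|_{\rm op}\le\alpha$. By (6), Lemma 2.2 and (2),
$$\|D_k\|_{\rm op}\le3\alpha,\qquad\|D_k\|_P\le b_k+3\alpha\varepsilon\le4\alpha\rho_k .$$
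Lemma 2.1 and (5) then give
$$\|D_k^\top V\|_{L^2}\le14\alpha^2\rho_k,\qquad\nu_P(q_{D_k})\le24\alpha^2\rho_k^2 .$$
Attach to $k$ the forms $\|D_kX\|^2$, $\|D_k^\top V\|^2$ and $q_{D_k}$, together with $\|(A_{k-1}-A_l)X\|^2$ for $k\le l\le J$.

Let $\eta=\rho_{\hat k}\xi_{\hat k}+\delta$ on $\{\hat k>j\}$ and $\eta=0$ elsewhere. Splitting $X'=X+\Delta_X$ shows that, on $\{\hat k=k\}$,
$$\zeta\le4\alpha\rho_k\xi_k+3\alpha\delta\le4\alpha\eta,\qquad\chi\le24\alpha^2\rho_k^2\xi_k^2+14\alpha^2\rho_k\xi_k\delta\le24\alpha^2\eta^2 .\tag{9}$$

It remains to bound $\eta$. On $\{\hat k=k\}$, index $k-1$ failed a test. Hence $\theta b_l<|GX'|_n$ for some $l\ge k$, where $G=A_{k-1}-A_l$. Lemma 2.2 gives $\|G\|_{\rm s}\le b_l$.

We also have $\|G\|_{\rm op}\le3b_l/\rho_k$. For $k\ge2$, this follows from $\|G\|_{\rm op}\le b_{k-1}/\rho_{k-1}+b_l/\rho_l$. For $k=1$, we have $j=0$ and $\rho_1=\sqrt\lambda$, so it follows from (2). Consequently,
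$$\theta b_l<\xi_k\|G\|_P+\delta\|G\|_{\rm op}\le b_l\Bigl(\xi_k+\frac{3(\varepsilon\xi_k+\delta)}{\rho_k}\Bigr).$$
The strict inequality forces $b_l>0$. If $\xi_k\le\theta-g$, it gives $\rho_k\le3(\varepsilon\xi+\delta)/g$. Thus, in all cases,
$$\eta\le\frac{3\theta}g(\varepsilon\xi+\delta)+\delta+\Bigl(\sum_{k>j}\rho_k^2\xi_k^2\mathbf 1\{\xi_k>\theta-g\}\Bigr)^{1/2}.$$
The expectation of the sum is at most
$$\rho_{\rm hi}^2\,T(\theta-g)\sum_{i\ge0}4^{-i}(i+4)\le9\rho_{\rm hi}^2\,T(\theta-g).$$
Hence $\|\eta\|_{L^2}\le7\varepsilon\theta\varphi/g+3\rho_{\rm hi}\sqrt{T(\theta-g)}\le7\varepsilon\Lambda$.

**Step 5: Combining the bounds.** Substituting (8) and (9) into (7) gives
$$\frac{R(f,P_{\rm t})}{\omega^2}\le(\theta+37\Lambda)^2+12\theta\Lambda+36\Lambda^2+48\cdot49\,\Lambda^2\le(\theta+62\Lambda)^2 .\qquad∎$$

### B.2 Price at Gaussian Laws (Proof of Theorem 3.2)

**Upper bound.** We use the Chernoff calculation of Laurent and Massart (2000). Let $P\in\mathcal N$ and normalize $\nu_P(q)=1$. Then $q(Z)-\mathbb Eq(Z)$ has the law of $\sum_i\mu_i(G_i^2-1)$, with independent standard normals $G_i$ and $\sum_i\mu_i^2\le1$. Its log moment generating function at $\pm s$ is at most $s^2/(1-2s)$ for $0\le s<1/2$.

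If $\xi(q)>1+v$, the sample mean of $q$ deviates from its expectation by more than $2v+v^2$. Taking $s=v/(2+2v)$ gives
$$\mathbb P(\xi(q)>1+v)\le2\exp\Bigl(-nv^2\frac{3+2v}{4+4v}\Bigr)\le2e^{-nv^2/2},\qquad v\ge0 .\tag{10}$$
Integrating this tail gives $T(1+v)\le16v^2e^{-nv^2/2}$ for $v\ge1$. Set $v=1+w$ and use $(1+w)^2e^{-w}\le4/e$ to obtain
$$T(2+w)\le15e^{-nw^2/2},\qquad w\ge0 .\tag{11}$$

Apply Proposition 3.1 with $g=(1+h)^{1/3}$. We have $\gamma=1$, $\rho_{\rm hi}/\varepsilon\le H$ and $T(\theta-g)\le15H^{-2}$. Also $S\le(3+nh)^2\le(3+h)^{2n}$. Choosing $u=2+\sqrt{2\log(S)/n}$ in the definition of $\varphi$ gives $\varphi\lesssim\sqrt{\log(3+h)}$. Therefore
$$\Lambda\lesssim1+(1+h)^{1/6}\sqrt{\log(3+h)}\lesssim(1+h)^{1/3},$$
which proves the upper bound.

**Lower bound.** Appendix A.2 gives $\Gamma_n(\mathcal N)\ge1$. For the other bound, we may assume that $h$ exceeds a large absolute constant and that the estimator has overhead $\Gamma\le h$.

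Let $W$ be standard normal, and set
$$a=\varepsilon_+/\sqrt h,\qquad\sigma=\varepsilon_+\sqrt h,\qquad L=\sqrt h-1,\qquad P=P_W(a,\sigma).$$
Let $Q$ be the law of $(aUe_1,\sigma We_1)$, where $U$ is uniform on $[L-1,L]$ and independent of $W$. Then $\mathsf W_2(P,Q)\le a(L+1)=\varepsilon_+$.

Put $f=\hat f[P]$. For $u\in\mathbb R^n$, let $\sigma F(u)\in\mathbb R^n$ list the first coordinates of the predictions at the batch $(au_ie_1)_i$. The guarantee at radius $\varepsilon_-$ and (4) give
$$\mathbb E_P|F(u)-u|_n^2\le2\Gamma h/H^2\le2h^2/H^2 .$$
The event $E=\{|F(u)-u|_n>1\}$ therefore has probability at most $2h^2/H^2$ under $P$.

The density ratio of $u$ under $Q$ relative to $P$ is at most
$$\bigl(\sqrt{2\pi}\,e^{L^2/2}\bigr)^n=H^2\bigl(\sqrt{2\pi e}\,e^{-\sqrt h}\bigr)^n\le5H^2e^{-\sqrt h}.$$
Under $Q$, the probability of $E$ is thus at most $10h^2e^{-\sqrt h}\le1/h$. Outside $E$, we have $|F(u)|_n\ge L-2$. It follows that $(\mathbb E_Q|F|_n^2)^{1/2}\ge\sqrt h-4$.

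Since $\mathbb E_Q\|Y\|^2=\sigma^2$, the risk of $f$ is at least $\sigma^2(\sqrt h-5)^2$, and the optimal linear risk is at most $\sigma^2$. Hence $R(f,Q)\ge\sigma^2(\sqrt h-6)^2$. The guarantee at radius $\varepsilon_+$ and (4) now give
$$\sqrt\Gamma\ge\frac{\sqrt h-6}{1+h^{-1/2}}\ge\sqrt h-7 .\qquad∎$$

### B.3 Condition Number Benchmark (Proof of Proposition 3.3)

The upper bounds follow from $R^\star_\varepsilon(P)\le4\kappa_P\varepsilon^2$. For the lower bounds, let $W$ be standard normal. In every law below, let features $2,\dots,p$ be independent standard normals, independent of $W$. With this modification, the argument of Appendix A.2 again shows that the price is at least one.

Let $\sigma=\varepsilon_+/2$ and $L\ge1$. Under $P_0$, the first feature is $\sigma W/L$ and $Y=\sigma We_1$. Under $P_1$, the first feature is $\sigma W$ and $Y=0$. Then
$$\kappa_{P_0}=1+L^2,\qquad\kappa_{P_1}=1,\qquad\mathsf W_2(P_0,P_1)\le\varepsilon_+ .$$
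Give the source $P_0$ to an estimator with overhead $\Gamma$. Let $\sigma u/L$ list the first features in the batch, and let $\sigma F$ list the first coordinates of the predictions. Using the reference $P_0$ at radius $\varepsilon_-$ and the reference $P_1$ at radius $\varepsilon_+$ gives
$$\mathbb E_0|F-u|_n^2\le8\Gamma L^2/H^2,\qquad\mathbb E_1|F|_n^2\le4\Gamma .\tag{12}$$

**Linear predictors.** Here $F_i$ is $cu_i$ plus an independent centered term, for some $c\in\mathbb R$. With $L^2=H$, (12) gives $1\le2(1-c)^2+2c^2\le24\Gamma/H$.

**Batch predictors.** Assume that $h$ is large and $\Gamma\le h$, and take $L^2=h/32$. Define
$$E=\{|F-u|_n>L/4\},\qquad E'=\{L/2\le|u|_n\le4L\}.$$
By (12), $\mathbb P_0(E)\le128h/H^2$. Under $P_1$, we have $u\sim N(0,L^2I_n)$. Markov's inequality and the bound $\mathbb P(\chi_n^2\le n/4)\le(e^{3/4}/4)^{n/2}<0.73$ give $\mathbb P_1(E')\ge1/5$.

On $E'$, the density ratio of the features under $P_1$ relative to $P_0$ is at most $e^{8nL^2}=H$. Thus $\mathbb P_1(E\cap E')\le128he^{-h/4}\le1/10$. On $E'\setminus E$, we have $|F|_n\ge L/4$. Hence $4\Gamma\ge L^2/160$, and so $\Gamma\gtrsim h$. ∎

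## Appendix C. Remaining Proofs for Section 4

### C.1 Upper Bounds (Proof of Theorem 4.1)

The upper bound for $\mathcal P_2$ follows from Theorem 2.3. For the other classes, we apply Proposition 3.1 with $\rho_{\rm lo}=\varepsilon_-$ and $\theta=2g$.

**Light tails.** For $P\in\mathcal E(K)$, independence gives $\mathbb E\exp(n\xi(q)^2/K)\le2^n$. Hence $\xi(q)/\sqrt K$ satisfies the tail bound $2e^{-nv^2/2}$ of (10). Take $\rho_{\rm hi}=\varepsilon_+$ and $g=\sqrt K(2+\sqrt h)$. As in (11), $T(g)\le15KH^{-2}$. Since $S\lesssim H$, we get $\varphi\lesssim g$ and $\Lambda\lesssim g$. The overhead is therefore $O(K(1+h))$.

**Finite moments.** In this paragraph, constants may depend on $r$ and $K$. For $P\in\mathcal M_r(K)$, the variables $U_i=|q(Z_i)|/(K\nu_P(q))$ satisfy $\mathbb EU_i^r\le1$. Fix $a\ge2n$ and put $U_i'=\min\{U_i,a\}$. Rosenthal's inequality (Rosenthal, 1970) gives
$$\mathbb E\Bigl|\sum_i(U_i'-\mathbb EU_i')\Bigr|^{2r}\lesssim n\,\mathbb E(U_1')^{2r}+\bigl(n\,\mathbb E(U_1')^2\bigr)^r\le na^r+\bigl(na^{(2-r)_+}\bigr)^r\le2na^r .$$
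If $\sum_iU_i>a$, then $\sum_iU_i'\ge a$, so the centered sum is at least $a/2$. Thus $\mathbb P(\sum_iU_i>a)\lesssim na^{-r}$. Integrating yields
$$T(u)\lesssim(nu^2)^{1-r}\qquad\text{for }u^2\ge2K .$$

Set $t=(H^2n^{1-r})^{1/(r+1)}$, $g^2=2K+t$ and $\rho_{\rm hi}=\max\{\varepsilon_-,\varepsilon_+/g\}$. Then $T(g)\lesssim\min\{1,g^4/H^2\}$. It follows that
$$\gamma\le g,\qquad\frac{\rho_{\rm hi}}\varepsilon\sqrt{T(g)}\lesssim g,\qquad\varphi^2\lesssim g^2+Sg^2/H\lesssim g^2 .$$
The overhead is $O(g^2)=O(1+t)$.

### C.2 Lower Bounds (Proof of Theorem 4.1)

The reference law used in Appendix B.2 lies in $\mathcal E(3)$. Together with Appendix A.2, this proves the light-tailed bound. We treat the other two classes together, taking $r=1$ for $\mathcal P_2$. Define $t=(H^2n^{1-r})^{1/(r+1)}$. By Appendix A.2, we may assume that $t$ exceeds a large absolute constant.

**Construction.** Set $L=\sqrt{nt}$ and $\pi=L^{-2r}\le1/n$. Let $W$ equal $L$ with probability $\pi$ and $w_0$ otherwise, where
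$$w_0=\Bigl(\frac{1-L^{2-2r}}{1-L^{-2r}}\Bigr)^{1/2}\in[0,1].$$
Then $\mathbb EW^2=1$ and $\mathbb EW^{2r}\le2$. Take $P=P_W(a,\sigma)$ with $\sigma=\varepsilon_+$ and $a=\varepsilon_+/\sqrt t$. This law lies in the required class.

Let $W'$ equal $L$ on an event of probability $1/n$ containing $\{W=L\}$, and $w_0$ elsewhere. Let $Q$ be the law of $(aW'e_1,\sigma We_1)$. Then $\mathsf W_2(P,Q)^2\le a^2L^2/n=\varepsilon_+^2$. By (4),
$$R^\star_{\varepsilon_-}(P)\le2t\sigma^2/H^2,\qquad R^\star_{\varepsilon_+}(P)\le4\sigma^2 .$$

**Lower bound on regret.** Let $f=\hat f[P]$. Consider the batch whose $i$th input is $aLe_1$ and whose other inputs are $aw_0e_1$. It has probability at least $\pi/e$ under $P$ and at least $1/(en)$ under $Q$. Let $\sigma c_i$ be the first coordinate of the $i$th prediction on this batch.

Suppose first that $c_i\le L/2$ for at least half of the indices. Then $R(f,P)\ge\sigma^2\pi L^2/(8e)$. The overhead at radius $\varepsilon_-$ is at least
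$$\frac{H^2(nt)^{1-r}}{16e\,t}=\frac t{16e}.$$

Otherwise, $\mathbb E_Q|f|_n^2\ge\sigma^2t/(8e)$. We have $|f-Y|_n^2\ge\frac12|f|_n^2-|Y|_n^2$, and the optimal linear risk is at most $\sigma^2$. Hence $R(f,Q)\ge\sigma^2(t/(16e)-2)$. The overhead at radius $\varepsilon_+$ is at least $t/(64e)-1/2$.

In both cases the overhead is $\gtrsim t$. For $r=1$ we have $t=H$, which completes the proof. ∎
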